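\documentclass[11pt]{article}

\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{amsthm}
\usepackage{fullpage}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{defn}[thm]{Definition}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\F}{\mathbb{F}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\spec}{spec}
\DeclareMathOperator{\spr}{sp}

\title{Sparse Approximation is NP-Hard for Spikes and Sines}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
\c{C}ivril showed that $k$-term approximation under coherence $k^{-1+\epsilon}$ admits no constant factor approximation unless Unique Games is in \textsf{P}. His dictionaries are built from the instance being reduced. We prove that, unless $\textsf{P}=\textsf{NP}$, no approximation factor at all is possible at this coherence, and that this is already so for two classical dictionaries which depend only on the dimension: spikes and sines, and spikes and Walsh functions. In dimension $M$ the hardness holds for $k\le M^{1/2+\epsilon}$. The exponent is optimal, since a greedy algorithm succeeds for $k\le\sqrt M/3$. For spikes and sines, the problem stays hard when the algorithm may use a constant factor more than $k$ atoms. The proof of this last statement rests on a structure result for signals of length $pq$ that are sparse in both time and frequency.
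\end{abstract}

\section{Introduction}
A dictionary is a real or complex $M\times N$ matrix $\Phi$ of rank $M$ whose columns, called atoms, have unit length. In the problem \textsc{Sparse}, one is given a signal $y$ and an integer $k$, and one seeks
\begin{equation}\label{sparse}
\min_{\|x\|_0\le k}\|y-\Phi x\|_2 .
\end{equation}
The problem is \textsf{NP}-hard when $\Phi$ is arbitrary \cite{Davis,Natarajan}. Many positive results therefore assume a bound on the \emph{coherence}
$$
\mu(\Phi)=\max_{i\ne j}|\langle\Phi_i,\Phi_j\rangle| .
$$
We measure the quality of an algorithm as in \cite{Civril}.

\begin{defn}
An $(f(k),g(k))$-approximation algorithm for \textsc{Sparse} under coherence $h(k)$ returns, whenever $\mu(\Phi)\le h(k)$, at most $g(k)$ atoms whose span has distance from $y$ at most $f(k)$ times the optimum (\ref{sparse}).
\end{defn}

The theory of incoherent dictionaries grew out of one example. Let $G$ be an abelian group of order $M$. The dictionary $\Phi_G$ consists of the $M$ spikes $\delta_x$, $x\in G$, and the $M$ normalized characters of $G$. For $G=\Z_M$ this is the identity matrix next to the discrete Fourier matrix, known as \emph{spikes and sines}. For $G=\Z_2^m$ it is the identity matrix next to the Hadamard matrix, a real dictionary which we call \emph{spikes and Walsh functions}. Each $\Phi_G$ is a union of two orthonormal bases with $\mu=M^{-1/2}$, the least coherence that two bases can have. The following guarantees came after the work of Donoho and Stark \cite{DS} and Donoho and Huo \cite{DH} on this example.

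\begin{thm}[\cite{EB}]
In a union of two orthonormal bases, an exact representation with fewer than $(\sqrt2-\frac12)/\mu$ atoms is found by $\ell_1$ minimization.
\end{thm}

\begin{thm}[\cite{Tropp}]\label{tropp}
Orthogonal Matching Pursuit gives a $(\sqrt{1+6k},k)$-approximation under coherence $\frac1{3k}$. For $\Phi_G$, this covers all $k\le\sqrt M/3$.
\end{thm}

\begin{thm}[\cite{DL}]\label{prosparse}
For spikes and sines, all exact representations with fewer than $\sqrt{2M}$ atoms can be found with polynomially many operations.
\end{thm}

The negative result closest to these, and the one that we improve, is due to \c{C}ivril.

\begin{thm}[\cite{Civril}]\label{civril}
Let $c,\epsilon>0$ be constants and $f$ a function. Unless $\textsf{P}=\textsf{NP}$, \textsc{Sparse} has no polynomial time $(f(k),k)$-approximation under coherence $\epsilon$. Unless Unique Games is in \textsf{P}, it has no polynomial time $(c,k)$-approximation under coherence $k^{-1+\epsilon}$.
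\end{thm}

He asked whether the second statement can be made an \textsf{NP}-hardness result, and left open whether a factor growing with $k$ is achievable. The recently announced proof of the Unique Games Conjecture \cite{UG} would settle the first question, though not the second.

Theorem~\ref{civril} also says nothing about any particular dictionary, because the reduction writes its input into $\Phi$. The lower bounds that allow extra atoms \cite{AK,FKT,LMW} likewise use matrices made for the purpose, and they do not address coherence. So do the known lower bounds for a fixed code or a fixed design \cite{BN,ZWJ}. This leaves room for the hope that the classical dictionaries are easy far beyond $\sqrt M$, and there is some evidence for it. Theorem~\ref{prosparse} uses the algebraic structure of the Fourier matrix to go past the range where representations are unique. Random combinations of spikes and sines are recovered up to about $M/\log M$ atoms \cite{CR}. Finally, if the Fourier basis is replaced by a random orthonormal basis, the coherence is about the same, and Kashin's theorem \cite{Kashin} implies that $\ell_1$ minimization finds every exact representation with up to $\Omega(M)$ atoms. Hardness of exact representation near $\sqrt M$ therefore cannot be deduced from having two bases of nearly optimal coherence. We show that it nevertheless holds for the classical pairs.

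\subsection{Main Results}
Write $\spr(y)$ for the least number of atoms of $\Phi_G$ whose span contains $y$.

\begin{thm}\label{thm_a}
Let $0<\epsilon<1$, and let the dictionary be either spikes and Walsh functions or spikes and sines. Given a power of two $M$, a signal $y\in\Z^M$, and $k\le M^{(1+\epsilon)/2}$, it is \textsf{NP}-hard to distinguish between the following two cases:
\begin{itemize}
\item YES. $\spr(y)\le k$.
\item NO. $\spr(y)>k+k^{1-\epsilon}$.
\end{itemize}
Hence, for any function $f$, neither dictionary admits a polynomial time $(f(k),k)$-approximation under coherence $k^{-1+\epsilon}$ unless $\textsf{P}=\textsf{NP}$.
\end{thm}

\begin{thm}\label{thm_b}
For any $0<\epsilon<1$ and any function $f$, spikes and sines admit no polynomial time $(f(k),1.008\,k)$-approximation for $k\le M^{(1+\epsilon)/2}$, and hence none under coherence $k^{-1+\epsilon}$, unless $\textsf{P}=\textsf{NP}$.
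\end{thm}

The statements about coherence follow because $k\le M^{(1+\epsilon)/2}$ gives $\mu=M^{-1/2}\le k^{-1+\epsilon}$. The function $f$ plays no role because the optimum is zero when $\spr(y)\le k$. An approximation algorithm must then return atoms whose span contains $y$. This can be checked in polynomial time by linear algebra over $\Q(\omega_M)$, where $\omega_n=e^{2\pi i/n}$.

Theorem~\ref{thm_a} contains both parts of Theorem~\ref{civril} and answers both questions above. It uses neither Unique Games nor the PCP theorem. By Theorem~\ref{tropp}, the exponent $-1$ in the coherence and the exponent $1/2$ in the sparsity are optimal. In Theorem~\ref{thm_b}, the length is $M=2pq$ for primes $p$ and $q$, and each sample of $y$ is given exactly as a sum of $q$-th roots of unity. All reductions are deterministic.

\section{Motivation: Saving a Single Atom}
Every signal satisfies $\spr(y)\le M$. The plan for Theorem~\ref{thm_a} is to show that in a small group it is hard to tell whether even one atom can be saved. We then move to a much larger group by replacing each atom with a Dirac comb, the extremal signal for the uncertainty principle \cite{DS}. This multiplies the number of atoms by some $L$ and the dimension by $L^2$, which drives the sparsity towards the square root of the dimension. This section provides the tools.

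For a function $\varphi$ on $G$, let $\supp\varphi$ be its support and $\spec\varphi$ the support of its Fourier transform $\widehat\varphi$. Thus
$$
\spr(y)=\min\{|\supp u|+|\spec w| : y=u+w\}.
$$
Spans do not depend on normalization, so we rescale atoms freely. The first lemma lets one signal stand for a whole subspace. It is the familiar device of packing several numbers into the digits of one.

\begin{lem}\label{pack}
Given a basis of integer vectors for a subspace $Y\subseteq\C^G$, one can compute in polynomial time an integer vector $y\in Y$ such that every span of atoms of $\Phi_G$ that contains $y$ contains $Y$.
\end{lem}

\begin{proof}
Let $y_0,\dots,y_d$ be the basis. Put $B=M!\max_j\|y_j\|_\infty$, $t=B^{M+1}+2$ and $y=\sum_jt^jy_j$. Independent atoms can be extended to a basis of atoms, so every proper span of atoms is an intersection of hyperplanes spanned by atoms. It suffices to treat one such hyperplane. It is the kernel of $\ell(v)=\det(a_1,\dots,a_{M-1},v)$, where the $a_i$ are atoms, scaled so that their entries are $0$ or $M$-th roots of unity.

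Each $\ell(y_j)$ is an algebraic integer of degree at most $M$, all of whose conjugates have modulus at most $B$. If it is nonzero, the product of its conjugates is a nonzero integer, so $|\ell(y_j)|\ge B^{-M}$. By Cauchy's bound, the polynomial $\sum_j\ell(y_j)X^j$ is either zero or has all its roots of modulus at most $1+B^{M+1}<t$. Hence $\ell(y)=0$ forces $\ell(y_j)=0$ for all $j$.
\end{proof}

Call a nonzero vector \emph{tight} if it is orthogonal to $M-1$ linearly independent atoms. If $y$ is obtained from $Y=W^\perp$ by Lemma~\ref{pack}, then
\begin{equation}\label{tight}
\spr(y)\le M-1\quad\Longleftrightarrow\quad W\text{ contains a tight vector.}
\end{equation}

We turn to the passage to a larger group. Let $H_1\subseteq H_2\subseteq G$ be subgroups with $|H_1|=|G:H_2|=L$. Let $G_0=H_2/H_1$ have order $M_0$, so that $M=L^2M_0$. The \emph{lift} of a function $\varphi$ on $G_0$ takes the value $\varphi(x+H_1)$ at $x\in H_2$ and vanishes outside $H_2$. A spike of $G_0$ lifts to a sum of $L$ spikes. A character of $G_0$, viewed as a character of $H_2$, lifts to the average of its $L$ extensions to $G$. In both cases we call these $L$ atoms a \emph{block}. The blocks of spikes partition $H_2$. The blocks of characters partition the set $H_1^\perp$ of characters that are trivial on $H_1$. Both sets have $LM_0$ elements.

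Lifting thus multiplies $\spr$ by at most $L$. The difficulty is that the larger group may offer representations that do not consist of blocks. In a direct product, averaging shows that these do not help.

\begin{lem}\label{split}
Let $G=G_0\times H\times H$ with $|H|=L$, and let $y(x,a,b)=y_0(x)\delta_0(b)$. Then $\spr(y)=L\spr(y_0)$.
\end{lem}

\begin{proof}
The signal $y$ is a lift of $y_0$, so $\spr(y)\le L\spr(y_0)$. Conversely, let $y=u+w$. Choose $a\in H$ which is the second coordinate of at most $|\supp u|/L$ points of $\supp u$. Choose a character $\psi$ of $H$ which is the third factor of at most $|\spec w|/L$ characters of $\spec w$. The linear map $\varphi\mapsto\sum_b\overline{\psi(b)}\,\varphi(\cdot,a,b)$ sends $y$ to $y_0$, and atoms to multiples of atoms. It kills every spike whose second coordinate is not $a$ and every character whose third factor is not $\psi$. Hence $\spr(y_0)\le(|\supp u|+|\spec w|)/L$.
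\end{proof}

A cyclic group of order $2^m$ has no such decomposition. There we use a stability argument. It starts from the trace bound behind the uncertainty principle of \cite{DS}: for a set $S$ of points and a set $T$ of characters,
\begin{equation}\label{trace}
\dim\{\varphi:\supp\varphi\subseteq S,\ \spec\varphi\subseteq T\}\le\frac{|S||T|}{M}.
\end{equation}
Indeed, let $\Pi_S$ and $\Pi_T$ be the orthogonal projections onto the two spans. The operator $\Pi_S\Pi_T\Pi_S$ is positive semidefinite, fixes the space in (\ref{trace}), and has trace $|S||T|/M$.

\begin{lem}\label{stable}
Let $W\subseteq\C^{G_0}$ have dimension at most $n$, where $1\le n\le M_0$. Suppose that the lift of $W^\perp$ lies in the span of fewer than $LM_0$ atoms of $\Phi_G$. Then some nonzero $\varphi\in W$ is orthogonal to at least $M_0-3\sqrt{nM_0}$ linearly independent atoms of $\Phi_{G_0}$.
\end{lem}

\begin{proof}
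We identify functions on $G_0$ with their lifts. We may assume that the given atoms are independent. Let them consist of a set $S$ of $Ls$ spikes and a set $T$ of $Lt$ characters, where $s$ and $t$ need not be integers and $s+t<M_0$. Let $S_0$ and $T_0$ be the sets of atoms of $\Phi_{G_0}$ whose blocks lie entirely in $S$ and in $T$, respectively. Put $\sigma=s-|S_0|$ and $\tau=t-|T_0|$. Blocks are disjoint, so $S_0\cup T_0$ is independent.

Let $V$ be the space of functions on $G_0$ that lie in the span of $S\cup T$. It contains $W^\perp$, $S_0$ and $T_0$. Each $v\in V$ is uniquely $u+w$ with $\supp u\subseteq S$ and $\spec w\subseteq T$. The kernel of the map $v\mapsto w$ is the span of $S_0$. Also $w=v-u$ is supported on $H_2\cup S$, which has at most $L(M_0+\sigma)$ points. By (\ref{trace}), and since $M_0-t>s\ge\sigma$,
$$
M_0-n\le\dim V\le|S_0|+\frac{t(M_0+\sigma)}{M_0}
=s+t-\frac{\sigma(M_0-t)}{M_0}\le s+t-\frac{\sigma^2}{M_0}.
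$$
It follows that $\dim V<M_0$, that $s+t\ge M_0-n$, and that $\sigma\le\sqrt{nM_0}$. In the same way, the kernel of $v\mapsto u$ is the span of $T_0$, and $\spec u\subseteq H_1^\perp\cup T$. This gives $\tau\le\sqrt{nM_0}$. Therefore
$$
|S_0|+|T_0|=s+t-\sigma-\tau\ge M_0-3\sqrt{nM_0}.
$$
Any nonzero $\varphi\in\C^{G_0}$ orthogonal to $V$ lies in $W$ and is orthogonal to $S_0\cup T_0$.
\end{proof}

\section{Reductions from Equal Subset Sum and Partition}
Both problems have positive integers $b_1,\dots,b_n$ as input, where $n\ge2$, and ask for a solution of
\begin{equation}\label{knap}
b_1z_1+\dots+b_nz_n=0.
\end{equation}
Equal Subset Sum asks for a nonzero $z\in\{0,\pm1\}^n$, and Partition asks for $z\in\{\pm1\}^n$. Both are \textsf{NP}-complete \cite{WY,Karp}. For each dictionary we construct an $n$-dimensional space of signals whose tight vectors correspond to the allowed $z$.

We begin with the Walsh functions. Let $\F'$ be the smallest field of characteristic two with more than $2n$ elements. Let $\F$ be its quadratic extension and $q=|\F|$, so that $2n<\sqrt q\le4n$. Write $e(a)=(-1)^{\mathrm{Tr}(a)}$, where $\mathrm{Tr}$ is the trace from $\F$ to $\F_2$. Since the extension is quadratic, $e=1$ on $\F'$. The small group is $G_0=\F\times\F$, and its Walsh transform is the unitary map
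$$
(\mathcal H\varphi)(c,d)=\frac1q\sum_{a,b}e(da+cb)\,\varphi(a,b).
$$
Index the $n$ variables by distinct elements $t\in\F'$. For each of them, let $\ell_t$ be the line $\{(a,ta+t^2):a\in\F\}$, and let $\gamma_t$ be the function which equals $e(t^2a)$ at $(a,b)\in\ell_t$ and vanishes off $\ell_t$. Summing over $a$ gives
\begin{equation}\label{selfdual}
\mathcal H\gamma_t=\gamma_t .
\end{equation}
For $s\ne t$, the lines $\ell_s$ and $\ell_t$ meet exactly at the point with $a=s+t$. So no three of the lines are concurrent, and $\gamma_s=\gamma_t=1$ at the common point. Every line has points on no other line, so the $\gamma_t$ are independent. Let $U$ be the union of the $n$ lines and $\Gamma$ the span of the $\gamma_t$.

\begin{lem}\label{lines}
If $\varphi$ and $\mathcal H\varphi$ are both supported on $U$, then $\varphi\in\Gamma$.
\end{lem}

\begin{proof}
By (\ref{selfdual}) we may subtract the projection onto $\Gamma$. So assume $\varphi\perp\Gamma$; we show that $\varphi=0$. Write $\varphi=\sum_t\varphi_t$ and $\mathcal H\varphi=\sum_t\psi_t$, where in each sum the terms have disjoint supports and the term indexed by $t$ is supported on $\ell_t$. Both $\sum_t\|\varphi_t\|$ and $\sum_t\|\psi_t\|$ are at most $\sqrt n\,\|\varphi\|$.

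The entry of $\mathcal H$ at $(c,d)\in\ell_s$ and $(a,b)\in\ell_t$ is
$$
q^{-1}\,e((s+t)ac)\,e(s^2a)\,e(t^2c).
$$
For $s\ne t$, these entries form $q^{-1}$ times a Hadamard matrix of order $q$. Hence $|\langle\mathcal H\varphi_t,\psi_s\rangle|\le q^{-1/2}\|\varphi_t\|\|\psi_s\|$. For $s=t$, they form the matrix $q^{-1}\gamma_t\gamma_t^{\mathsf T}$. Since $\varphi\perp\gamma_t$ and two lines share one point,
$$
|\langle\varphi_t,\gamma_t\rangle|=\Big|\sum_{s\ne t}\langle\varphi_s,\gamma_t\rangle\Big|\le\sqrt n\,\|\varphi\| .
$$
As $\|\gamma_t\|=\sqrt q$, we get $|\langle\mathcal H\varphi_t,\psi_t\rangle|\le q^{-1/2}\sqrt n\,\|\varphi\|\|\psi_t\|$. Adding up,
$$
\|\varphi\|^2=\sum_{s,t}\langle\mathcal H\varphi_t,\psi_s\rangle\le\frac{2n}{\sqrt q}\,\|\varphi\|^2,
$$
and so $\varphi=0$.
\end{proof}

\begin{lem}\label{walsh}
Let $\varphi=\sum_tz_t\gamma_t$ be nonzero. If $z\in\{0,\pm1\}^n$ has entries of both signs, then $\varphi$ is tight. If $\varphi$ is tight, then $z$ is a multiple of a vector in $\{0,\pm1\}^n$.
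\end{lem}

\begin{proof}
By (\ref{selfdual}) and Lemma~\ref{lines}, the spikes and characters indexed by points outside $U$ span exactly $\Gamma^\perp$. Modulo $\Gamma^\perp$, an atom is determined by the linear form in $z$ that it defines on $\Gamma$. Up to sign, the spikes in $U$ give exactly the forms $z_t$ and $z_s+z_t$ with $s\ne t$. By (\ref{selfdual}), the characters give the same forms. Thus $\varphi$ is tight if and only if those forms in this list that vanish at $z$ determine $z$ up to a scalar.

They clearly do when $z\in\{0,\pm1\}^n$ has entries of both signs. Conversely, let $\theta$ be a nonzero entry of $z$. Define $z'_t=1$ if $z_t=\theta$, $z'_t=-1$ if $z_t=-\theta$, and $z'_t=0$ otherwise. Every form in the list that vanishes at $z$ also vanishes at $z'$. So if $\varphi$ is tight, then $z$ is a multiple of $z'$.
\end{proof}

For the sines, Lemma~\ref{stable} requires more: in the NO case, every nonzero vector of $W$ must be far from tight. Let $G_0=\Z_{M_0}$, where $M_0=2r$ is the least power of two with $M_0\ge400n^3$. Choose an odd integer $s$ with $r/(2n)\le s\le r/n$. Cut $\{0,\dots,r-1\}$ into consecutive intervals $I_1,\dots,I_n$, the first $n-1$ of which have length $s$. The last one has length at least $s$. For $z\in\C^n$, define
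$$
\varphi_z(x)=z_1+z_j,\qquad\varphi_z(x+r)=z_1-z_j\qquad(x\in I_j,\ 1\le j\le n).
$$

\begin{lem}\label{sines}
If $z\in\{\pm1\}^n$, then $\varphi_z$ is tight. If $z$ is not a multiple of a vector in $\{\pm1\}^n$, then the atoms orthogonal to $\varphi_z$ span a space of dimension less than $M_0-3\sqrt{nM_0}$.
\end{lem}

\begin{proof}
Call the character $x\mapsto\zeta^x$ even if $\zeta^r=1$ and odd if $\zeta^r=-1$. The $r$ even characters span the functions of period $r$. Since $\varphi_z(x)+\varphi_z(x+r)$ is constant, $\varphi_z$ is orthogonal to the $r-1$ nontrivial even characters. If $z\in\{\pm1\}^n$, then $\varphi_z$ also vanishes at exactly one point of each pair $\{x,x+r\}$. No nonzero function of period $r$ is supported on these $r$ points. So these $2r-1$ atoms are independent, and $\varphi_z$ is tight.

Now suppose that $z_j\ne\pm z_1$ for some $j$. For $\zeta^r=-1$, summing geometric series gives
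$$
\frac{1-\zeta}2\sum_x\varphi_z(x)\zeta^x=(z_1+z_n)+\sum_{i=1}^{n-1}(z_{i+1}-z_i)\,\zeta^{is}.
$$
The right side is a polynomial in $\zeta^s$ of degree less than $n$, and it is nonzero because $z\ne0$. As $s$ is odd, the map $\zeta\mapsto\zeta^s$ is injective on $M_0$-th roots of unity. Hence fewer than $n$ odd characters are orthogonal to $\varphi_z$.

Moreover, $\varphi_z$ has no zero in $I_j\cup(I_j+r)$, so at most $r-s$ pairs $\{x,x+r\}$ contain a zero. Modulo the even characters, the two spikes of a pair are parallel. The dimension in question is therefore less than $r+(r-s)+n=M_0-s+n$. Finally,
$$
n+3\sqrt{nM_0}\le4\sqrt{nM_0}\le\frac{M_0}{5n}<s. \qedhere
$$
\end{proof}

We can now describe the two reductions. Let $L$ be the least power of two with $L\ge M_0^{\lceil1/\epsilon\rceil}$, where $M_0=|G_0|$. Put $M=L^2M_0$ and $k=L(M_0-1)$. Then $k<L^{1+\epsilon}$, so that
$$
k\le M^{(1+\epsilon)/2}\qquad\text{and}\qquad k+k^{1-\epsilon}<LM_0 .
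$$
For the Walsh functions, start from Equal Subset Sum. Let $W$ consist of the vectors $\sum_tz_t\gamma_t$ with $z$ satisfying (\ref{knap}). Obtain $y_0$ from $W^\perp$ by Lemma~\ref{pack}, and obtain $y$ from $y_0$ as in Lemma~\ref{split}, with $H=\Z_2^{\log_2L}$. For the sines, start from Partition. Let $W$ consist of the vectors $\varphi_z$ with $z$ satisfying (\ref{knap}). Take $G=\Z_M$, $H_2=L\Z_M$ and $H_1=LM_0\Z_M$, and obtain $y$ by applying Lemma~\ref{pack} in $G$ to the lift of $W^\perp$. In both cases $W$ is defined over $\Q$ and $M=n^{O(1/\epsilon)}$, so $y$ is an integer vector computed in polynomial time.

\medskip
\emph{Proof of Theorem \ref{thm_a}:}
\begin{itemize}
\item \textit{Completeness:} Suppose that the instance has a solution $z$. It has entries of both signs, since the $b_j$ are positive. By Lemma~\ref{walsh} or Lemma~\ref{sines}, $W$ contains a tight vector. So $W^\perp$ lies in the span of $M_0-1$ atoms of $\Phi_{G_0}$. Their blocks consist of $k$ atoms whose span contains $y$.

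\item \textit{Soundness:} Suppose that there is no solution. For the Walsh functions, Lemma~\ref{walsh} shows that $W$ has no tight vector. Then $\spr(y_0)=M_0$ by (\ref{tight}), and $\spr(y)=LM_0$ by Lemma~\ref{split}. For the sines, assume that $\spr(y)<LM_0$. By Lemma~\ref{pack}, the hypothesis of Lemma~\ref{stable} holds. Its conclusion contradicts the second part of Lemma~\ref{sines}, which applies to every nonzero vector of $W$. In both cases $\spr(y)\ge LM_0>k+k^{1-\epsilon}$. \hfill$\blacksquare$
\end{itemize}

\section{Reduction from Max-Cut}
The reductions above save one block out of $M_0$, so their relative gap tends to zero. For a constant gap we use a signal made of polynomially many combs, and we control all of its sparse representations. This calls for information about functions whose support and spectrum both exceed the bound of the uncertainty principle by a polynomial factor.

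For a function on a product of two groups, a \emph{row} is obtained by fixing the first coordinate and a \emph{column} by fixing the second. We use the same words for its Fourier transform. The case $n=1$ of the next lemma is the uncertainty principle of Tao \cite{Tao}, which is equivalent to Chebotar\"ev's theorem on the minors of the Fourier matrix. The idea of reducing modulo $q$ comes from the proofs in \cite{Frenkel,Tao}. See \cite{Meshulam} for a different extension to composite orders.

\begin{lem}\label{cheb}
Let $q$ be a prime not dividing $n$, and let $\varphi\ne0$ be a function on $\Z_n\times\Z_q$. If every row of $\widehat\varphi$ has at most $t$ nonzero entries, then some row of $\varphi$ has at least $q-t+1$ nonzero entries.
\end{lem}

\begin{proof}
Having support inside $\supp\varphi$ and spectrum inside $\spec\varphi$ is a linear condition over $K=\Q(\omega_{nq})$. So we may assume that $\varphi$ takes values in $K$. Let $\mathcal O$ be the localization of the ring of integers of $K$ at a prime above $q$. This is a discrete valuation ring. Its residue field has characteristic $q$, and $\omega_q$ reduces to $1$ there. Scale $\varphi$ so that its values lie in $\mathcal O$ and one of them is a unit.

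Let $E$ be the shift $b\mapsto b+1$ on functions on $\Z_q$. Each function $\varphi_\alpha(b)=\sum_a\varphi(a,b)\omega_n^{-\alpha a}$ has at most $t$ frequencies, so it is killed by a product of $t$ operators of the form $E-\omega_q^\beta$. Its reduction is therefore killed by $(E-1)^t$. Since $n$ is a unit, every row of $\varphi$ is an $\mathcal O$-linear combination of the $\varphi_\alpha$, and its reduction is killed by $(E-1)^t$ as well.

A function from $\Z_q$ to the residue field is a polynomial of degree less than $q$. If it is not constant, $E-1$ lowers its degree by exactly one. So every reduced row is a polynomial of degree less than $t$. One of them is nonzero, and it has at most $t-1$ zeros.
\end{proof}

In particular, any $q$ or fewer atoms of $\Phi_{\Z_q}$ are linearly independent. The following structure result is the main step.

\begin{lem}\label{cross}
Let $\lambda\ge1$ and $P\ge(44\lambda^2)^4$, and let $p,q\ge P$ be distinct primes. If a function $\varphi$ on $\Z_p\times\Z_q$ has $|\supp\varphi|\le\lambda P$ and $|\spec\varphi|\le\lambda P$, then $\supp\varphi$ is covered by at most $4\lambda$ rows and at most $2\lambda$ columns. The same holds for $\spec\varphi$.
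\end{lem}

\begin{proof}
We remove the heavy rows, first in time and then in frequency, and apply Lemma~\ref{cheb} to what is left. Let $A$ be the set of rows of $\varphi$ with more than $q/4$ nonzero entries, so $|A|\le4\lambda$. Put
$$
\psi(a,b)=\varphi(a,b)\prod_{a'\in A}(\omega_p^a-\omega_p^{a'}).
$$
The support of $\psi$ is that of $\varphi$ with the rows in $A$ removed. The multiplier has at most $|A|+1$ frequencies, so $|\spec\psi|\le5\lambda^2P$. Let $D$ be the set of rows of $\widehat\psi$ with more than $q/2$ nonzero entries, so $h=|D|\le10\lambda^2$.

Removing the rows in $D$ will mix $h+1$ rows of $\psi$, and we must keep the mixture sparse. Let $R$ be the set of rows of $\psi$ with more than $P^{3/4}$ nonzero entries, so $|R|\le\lambda P^{1/4}$. Choose $d\in\Z_p\setminus\{0\}$ such that no two elements of $R$ differ by one of $d,2d,\dots,hd$. This is possible, since at most $|R|^2h\le10\lambda^4P^{1/2}<p-1$ values are excluded. Let $E_d$ be the shift by $d$ in the first coordinate, and put
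$$
\psi'=\prod_{\alpha\in D}(E_d-\omega_p^{\alpha d})\,\psi .
$$
The spectrum of $\psi'$ is that of $\psi$ with the rows in $D$ removed. So every row of $\widehat{\psi'}$ has at most $q/2$ nonzero entries. Row $a$ of $\psi'$ is a combination of the rows $a,a+d,\dots,a+hd$ of $\psi$, at most one of which is in $R$. The number of its nonzero entries is thus at most
$$
q/4+(h+1)P^{3/4}\le q/4+11\lambda^2P^{3/4}\le q/2 .
$$
By Lemma~\ref{cheb}, $\psi'=0$.

Hence $\spec\psi\subseteq D\times\Z_q$, and every column of $\psi$ has at most $h$ frequencies. By Lemma~\ref{cheb} for the group $\Z_p$, a nonzero column of $\psi$ has at least $p-h\ge P/2$ nonzero entries. So there are at most $2\lambda$ nonzero columns. Together with the rows in $A$, they cover $\supp\varphi$. The last claim follows by applying this to $\widehat\varphi$.
\end{proof}

We now describe the reduction. Take a loopless graph with $m$ edges, possibly parallel, and let $c\ge m/2$ be the size of its maximum cut. We use the following result.

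\begin{thm}[\cite{Hastad,TSSW}]\label{maxcut}
For any constant $\rho>16/17$, it is \textsf{NP}-hard to compute a number between $\rho c$ and $c$.
\end{thm}

First we form an array of vectors in $\C^2=\C^{\Z_2}$. Its set $I$ of rows has two elements for each edge. Its set $J$ of columns has $\deg(v)$ elements for each vertex $v$. Thus $|I|=|J|=2m$. Order the endpoints of each edge as $(v_0,v_1)$. If row $a$ belongs to this edge and column $\beta$ belongs to $v_i$, put $y_{a\beta}=\delta_i$. All other entries are zero.

A \emph{cover} chooses a set $S_a$ of spikes of $\Z_2$ for each row and a set $T_\beta$ of characters of $\Z_2$ for each column, such that $y_{a\beta}$ lies in the span of $S_a\cup T_\beta$ for all $a$ and $\beta$. Its cost is $\sum_a|S_a|+\sum_\beta|T_\beta|$.

\begin{lem}\label{cover}
The least cost of a cover is $4m-c$.
\end{lem}

\begin{proof}
Any two of the four atoms of $\Phi_{\Z_2}$ span $\C^2$. Let $X$ be one side of a maximum cut. Give one character to each column of a vertex in $X$, and none to the other columns. Give each row of an edge $(v_0,v_1)$ the spikes $\delta_i$ with $v_i\notin X$, or the spike $\delta_0$ if both endpoints are in $X$. This is a cover. Charge each edge for its two rows and for one column of each endpoint. An edge of the cut pays $3$, and any other edge pays $4$.

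Conversely, take any cover. Let $s_e$ be the least $|S_a|$ among the rows of the edge $e$, and $t_v$ the least $|T_\beta|$ among the columns of the vertex $v$. The cost is at least $\sum_e(2s_e+t_{v_0}+t_{v_1})$. If $s_e=0$, then $t_{v_0}=t_{v_1}=2$. If $s_e=1$, then $t_{v_0}$ and $t_{v_1}$ are not both zero. So each term is at least $3$, and it is at least $4$ unless exactly one endpoint has $t_v=0$. The edges with this last property form a cut.
\end{proof}

Put $\eta=10^{-4}$, $\lambda=16m$ and $P=\max\{(44\lambda^2)^4,\lambda^{\lceil1/\epsilon\rceil}\}$. We may assume that $m$ is large. By the prime number theorem, there are then two primes $p\ne q$ in $[P,(1+\eta)P]$, and we find them by search. Let $M=2pq$. The Chinese remainder theorem identifies $\Z_M$ with $\Z_2\times\Z_p\times\Z_q$, and with it the two dictionaries. Regard $I$ as a subset of $\Z_p$ and $J$ as a subset of $\Z_q$. The signal is
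$$
y(x,a,b)=\sum_{\beta\in J}y_{a\beta}(x)\,\omega_q^{\beta b}\quad\text{for }a\in I,
\qquad y(x,a,b)=0\quad\text{for }a\notin I .
$$
Each entry of the array thus carries a comb. Combs in the same row can share their spikes, and combs in the same column can share their characters.

\medskip
\emph{Proof of Theorem \ref{thm_b}:} We show that
\begin{equation}\label{value}
(1-\eta)P\,(4m-c)\le\spr(y)\le(1+\eta)P\,(4m-c).
\end{equation}

\begin{itemize}
\item \textit{Completeness:} Take a cover of cost $4m-c$. Write $y_{a\beta}=u_{a\beta}+w_{a\beta}$, with $u_{a\beta}$ in the span of $S_a$ and $w_{a\beta}$ in the span of $T_\beta$. Form signals $u$ and $w$ from these two arrays just as $y$ was formed. Then $y=u+w$, $|\supp u|\le q\sum_a|S_a|$ and $|\spec w|\le p\sum_\beta|T_\beta|$. This proves the upper bound.

\item \textit{Soundness:} Let $y=u+w$ with $|\supp u|+|\spec w|=\spr(y)\le8mP$. The support and the spectrum of $y$ have at most $8mP$ elements each. So the supports and spectra of $u$ and $w$ all have at most $\lambda P$ elements. Define four functions on $\Z_p\times\Z_q$ by
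$$
u_x=u(x,\cdot,\cdot),\qquad w(x,\cdot,\cdot)=w_0+(-1)^xw_1\qquad(x=0,1).
$$
Each of them satisfies the hypothesis of Lemma~\ref{cross}. Taking unions, we get sets $A,A^*\subseteq\Z_p$ and $B,B^*\subseteq\Z_q$ of size at most $17\lambda$, with $I\subseteq A$ and $J\subseteq B^*$, such that every $\varphi\in\{u_0,u_1,w_0,w_1\}$ has
\begin{equation}\label{crosses}
\supp\varphi\subseteq(A\times\Z_q)\cup(\Z_p\times B),\qquad
\spec\varphi\subseteq(A^*\times\Z_q)\cup(\Z_p\times B^*).
\end{equation}

Fix $a\in I$ and $\beta\in J$. We have $34\lambda\le\eta P$, so the independence of atoms noted after Lemma~\ref{cheb} provides two linear forms. The form $\Lambda_a$ on $\C^{\Z_p}$ equals $1$ on $\delta_a$, and vanishes on the other spikes in $A$ and on the characters in $A^*$. The form $\Psi_\beta$ on $\C^{\Z_q}$ equals $1$ on the character $b\mapsto\omega_q^{\beta b}$, and vanishes on the other characters in $B^*$ and on the spikes in $B$. Write $[\varphi]_{a\beta}=(\Lambda_a\otimes\Psi_\beta)(\varphi)$. Applying this form to $y(x,\cdot,\cdot)$ gives
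\begin{equation}\label{entry}
y_{a\beta}(x)=[u_x]_{a\beta}+[w_0]_{a\beta}+(-1)^x[w_1]_{a\beta}.
\end{equation}

We claim that if $\varphi$ satisfies (\ref{crosses}) and $[\varphi]_{a\beta}\ne0$, then row $a$ of $\varphi$ and column $\beta$ of $\widehat\varphi$ each have at least $(1-\eta)P$ nonzero entries. First apply $\Lambda_a$ in the first coordinate only. The result is a nonzero function on $\Z_q$. By (\ref{crosses}), its spectrum lies in $B^*$, and it agrees with $\varphi(a,\cdot)$ outside $B$. By Lemma~\ref{cheb}, row $a$ has at least $q-|B^*|-|B|\ge(1-\eta)P$ nonzero entries. Next apply $\Psi_\beta$ in the second coordinate only. The result is a nonzero function on $\Z_p$. By (\ref{crosses}), it is supported on $A$, and its coefficient at a frequency $\alpha\notin A^*$ is the coefficient of $\varphi$ at $(\alpha,\beta)$. By Lemma~\ref{cheb} again, column $\beta$ of $\widehat\varphi$ has at least $p-|A|-|A^*|\ge(1-\eta)P$ nonzero entries. This proves the claim.

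Now put $\delta_x$ into $S_a$ if row $a$ of $u_x$ has at least $(1-\eta)P$ nonzero entries. Put the character $x\mapsto(-1)^{\xi x}$ into $T_\beta$ if column $\beta$ of $\widehat{w_\xi}$ has at least $(1-\eta)P$ nonzero entries. By (\ref{entry}) and the claim, this is a cover. Its cost is at most $(|\supp u|+|\spec w|)/((1-\eta)P)$. Lemma~\ref{cover} gives the lower bound in (\ref{value}).
\end{itemize}

Suppose now that an algorithm as in the theorem exists. Run it on $y$ for every $k\le8mP$. All these values are allowed, since $8mP\le P^{1+\epsilon}\le M^{(1+\epsilon)/2}$. Let $k^*$ be the size of the smallest returned set whose span contains $y$. The run with $k=\spr(y)$ shows that $\spr(y)\le k^*\le1.008\spr(y)$. By (\ref{value}), the number $C=k^*/((1-\eta)P)$ satisfies
$$
4m-c\le C\le1.0083\,(4m-c).
$$
Since $4m-c\le7c$, the number $4m-C$ lies between $0.9419\,c$ and $c$. It was computed in polynomial time, and $0.9419>16/17$. By Theorem~\ref{maxcut}, $\textsf{P}=\textsf{NP}$. \hfill$\blacksquare$

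\section{Final Remarks}
The square root barrier for spikes and sines is a barrier for all efficient algorithms, up to a factor $M^\epsilon$. A stronger assumption narrows this factor. For inputs of length $n$, our reductions work for all larger values of $L$ and $P$, and they keep $k\mu\le n^{O(1)}$. Take $L$ or $P$ to be about $2^{n^\gamma}$. This shows that, unless $\textsf{NP}\subseteq\bigcap_{\gamma>0}\textsf{DTIME}(2^{n^\gamma})$, both inapproximability statements hold for $k\le\sqrt M(\log M)^{C}$, for some constant $C$. The following questions remain open.

\begin{itemize}
\item Can the constant $1.008$ be replaced by every constant? Is there a constant gap for the Walsh functions, or for Fourier matrices whose order is a power of two?

\item Our results concern the multiplicative guarantee in the definition of approximation. In the NO case we show that the error is positive, but not that it is an inverse polynomial fraction of $\|y\|_2$. Does the hardness survive an additive error of that size?

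\item The proofs need subgroups of size about $\sqrt M$. For prime $M$, a representation with at most $M/2$ atoms is unique by Lemma~\ref{cheb}. Can it always be found in polynomial time when $k=M^{1/2+\epsilon}$?
\end{itemize}

\end{document}
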